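# Lower bounds for relaxations that imply the (s,t) facets of the maximum edge-weighted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The (s,t) inequalities give facets of the maximum edge-weighted clique problem that are supported on double stars. We ask how small a relaxation, with arbitrary extra variables, can be if it implies all these facets. For n nodes and clique size at most b, where 3 ≤ b < n, every such linear relaxation has at least (b−1)⌊(n−b)²/4⌋ inequalities. The same bound holds for the total number of matrix entries of a semidefinite relaxation. The cubic size of the second level of the reformulation-linearisation technique is therefore optimal when b/n stays away from 0 and 1. For linear relaxations with 3 ≤ b ≤ n/2 we prove the bound Ω(n²b log(n/b)), which is tight for every fixed b. Finally, we give facets supported on trees of diameter four such that, for all sufficiently large b ≤ n/2, every linear relaxation implying them has size $\binom nb^{\Omega(1)}$.

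**Keywords:** Edge-weighted clique problem, (s,t) inequalities, Extended formulations, Semidefinite programming, Lower bounds.

## 1 Introduction

In the maximum edge-weighted clique problem (MEWCP), the nodes and edges of the complete graph on $N=\{1,\dots,n\}$ carry real weights, and one looks for a heaviest clique on at most $b$ nodes. We assume throughout that $3\le b\le n-1$, and we call $U\subseteq N$ *feasible* if $|U|\le b$. The problem is to maximise a linear function over

$$\mathcal Q=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^{n+\binom n2}:\ \sum_{i\in N}x_i\le b,\quad y_{ij}=x_ix_j\ \text{ for } i<j\Big\}.$$

We identify feasible sets with the vertices of $\mathcal Q$.

The MEWCP arises in facility dispersion and in clustering, and exact algorithms for it rely on strong valid inequalities [8, 9, 11, 19]. Djeumou Fomeni [2] showed that certain (s,t) inequalities of [3] define facets of $\mathcal Q$. We call them *double star facets*, after their supporting graphs. There can be exponentially many of them, but they all follow from a linear program of size $O(n^3)$, the second level of the reformulation-linearisation technique (RLT) [17].

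This suggests two possible improvements. One could look for a smaller relaxation that implies the same facets, perhaps using semidefinite constraints. One could also try to pass from double stars, which have diameter three, to deeper trees while keeping the size polynomial.

In this paper we prove limits on both. The *size* of a relaxation is the total number of entries of its matrix inequalities, a linear inequality counting as one.

1. Every linear or semidefinite relaxation implying the double star facets has size at least $(b-1)\lfloor (n-b)^2/4\rfloor$ (Theorem 2). For fixed $\varepsilon>0$ and $\varepsilon n\le b\le(1-\varepsilon)n$, the optimal size is thus $\Theta(n^3)$. In this range, the usual semidefinite constraint of order $n+1$ and any $o(n^3)$ linear inequalities cannot imply them all.
2. For $b\le n/2$, linear relaxations need size $\Omega(n^2b\log(n/b))$ (Theorem 3). For fixed $b$, their optimal size is $\Theta(n^2\log n)$ (Theorem 4).
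3. There are facets supported on trees of diameter four for which linear relaxations need size $\binom nb^{\Omega(1)}$, provided that $b\le n/2$ and $b$ is sufficiently large (Theorems 5 and 6, Corollary 1). Up to the constant in the exponent, this is the cost of describing $\mathcal Q$ itself.

These bounds assume no symmetry and no limit on the coefficients. They concern the size of a single relaxation, not the running time of separation. When $b$ grows but $b=o(n)$, our lower and upper bounds for double stars may still differ by a factor of $b$ times a power of $\log n$.

Section 2 recalls earlier work. Section 3 proves the lower bounds for double stars, Section 4 gives the constructions, and Section 5 treats diameter four.

## 2 Literature review

### 2.1 The double star facets and the tree inequalities

Let $s\ne t$ be nodes, and let $S,T$ be disjoint subsets of $N\setminus\{s,t\}$ with

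$$1\le |S|,|T|\le b-2,\qquad m:=|S|+|T|+2-b\ge1. \tag{1}$$

By [2, Theorem 2], the inequality

$$\sum_{i\in S}y_{is}+\sum_{i\in T}y_{it}\le |S|x_s+|T|x_t-m\,y_{st} \tag{2}$$

defines a facet of $\mathcal Q$. Its *slack* at a feasible set $U$, that is, the right-hand side minus the left-hand side, equals

$$x_s|S\setminus U|+x_t|T\setminus U|-m\,x_sx_t. \tag{3}$$

For $m=1$, (2) is a tree inequality of Johnson, Mehrotra and Nemhauser [9]. For a tree on $b+1$ nodes, this inequality reads $\sum_e y_e\le\sum_i(\deg(i)-1)x_i$, with sums over the edges and nodes of the tree. Generalisations appear in [8, 11, 19].

Without the cardinality constraint, the $O(n^2)$ McCormick inequalities imply every valid inequality supported on a tree [13]. The lower bounds below are therefore caused by that constraint.

### 2.2 The size of a relaxation

A *relaxation* is a set $K\supseteq\mathcal Q$ of the form

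$$K=\{(x,y):\ \text{there is } z \text{ with } (x,y,z)\in\mathcal A \text{ and } M_j(x,y,z)\succeq0\text{ for all } j\}.$$

Here $\mathcal A$ is an affine space, and there are finitely many affine maps $M_j$, taking values in the symmetric matrices of order $d_j$. The *size* is $\sum_jd_j^2$. The relaxation is *linear* if every $d_j$ is 1, in which case the size is the number of inequalities. It *implies* an inequality if that inequality is valid for $K$.

We use the following form of the factorisation theorem of Yannakakis [21] and its extensions [1, 7].

**Lemma 1.** *Consider a finite family of inequalities that are valid for $\mathcal Q$ and tight at the origin.*

1. *If a relaxation with orders $d_j$ implies the family, then the slack of each member $\kappa$ at each feasible set $U$ can be written as $\sum_j\operatorname{tr}(A_j(\kappa)B_j(U))$, where $A_j(\kappa)$ and $B_j(U)$ are positive semidefinite of order $d_j$.*
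2. *If all the slacks are nonnegative combinations of $\rho$ fixed nonnegative functions of $U$, then a linear relaxation of size $\rho$ implies the family.*

*Proof.* For the first part, take a relative interior point $\xi_0$ of the feasible region in $(x,y,z)$-space. On the affine hull of this region, $\ker M_j(\xi)\supseteq\ker M_j(\xi_0)$. We may therefore restrict to this hull and compress $M_j$ to the range of $M_j(\xi_0)$, which makes the system strictly feasible.

The slack of $\kappa$ has minimum 0 on the region. By conic duality it equals $\sum_j\operatorname{tr}(A_j(\kappa)M_j(\xi))$ for some $A_j(\kappa)\succeq0$. Let $B_j(U)$ be the value of $M_j$ at a fixed lift of $U$, and pad the matrices with zeros.

For the second part, introduce one nonnegative variable per function, and equate each slack with the corresponding combination of these variables. □

Exponential lower bounds are known for the Boolean quadric polytope [4]. Sinha [18, Corollary 1.4] proved a bound $\binom n{\Omega(b)}$ for $\mathcal Q$ when $n/b$ is sufficiently large. Both results use inequalities supported on complete graphs.

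For trees, the closest work concerns the spanning tree polytope. Its subtour slack matrix is essentially the transpose of the slack matrix of all tree inequalities with $n=b+1$. Pokutta [15] proved a cubic lower bound for its symmetric linear formulations. Pelleriti and Pokutta [14] proved $\Omega(n^2\log n)$ without symmetry, by a rectangle covering argument on two stars joined through a middle node. (Another version of [14] announces a near-cubic bound in its title; we have not been able to compare its method with ours.) A lower bound for all tree inequalities does not by itself give one for double stars.

In Section 5 we need the following extension of Rothvoß's theorem [16]. Let $P_h$ be the convex hull of the matchings of the complete graph on $h$ nodes.

**Theorem 1** (Sinha [18, Theorem 1.2]). *There is an absolute constant $0<\alpha<1$ such that, for $2/h\le\varepsilon\le1$, every linear extended formulation of a polytope $P$ with $P_h\subseteq P\subseteq(1+\varepsilon)P_h$ has at least $\binom h{\lfloor\alpha/\varepsilon\rfloor}$ inequalities.*

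## 3 Lower bound proofs for double stars

Our first bound needs only the facets that have one prescribed set of leaves.

**Theorem 2.** *Let $1\le\sigma,\tau\le b-2$ be integers whose sum $\ell$ satisfies $b-1\le\ell\le n-2$, and let $L\subseteq N$ have $\ell$ nodes. Every relaxation that implies all inequalities (2) with $S\cup T=L$ and $|S|=\sigma$ has size at least*

$$\ell\,\Big\lfloor\frac{(n-\ell-1)^2}{4}\Big\rfloor .$$

*In particular, taking $\sigma=1$ and $\tau=b-2$, every relaxation implying all double star facets has size at least $(b-1)\lfloor(n-b)^2/4\rfloor$.*

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $3\le b\le n/2$, every linear relaxation implying all double star facets has size at least $c\,n^2b\log(n/b)$.*

The slack matrix has rank $O(n^2)$, so its rank alone cannot prove these bounds. We show instead that a small relaxation yields a second matrix of small rank, which agrees with the slack matrix on a triangular pattern and has additional zeros. We then bound the rank of this second matrix from below.

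Both proofs use the following submatrix. Let $I,J,R$ be disjoint sets of nodes, and let $\Pi$ be a set of pairs $\pi=(S,T)$ of disjoint subsets of $R$ satisfying (1). The matrix $F$ has

- a row $(s,t,\pi)$ for each $s\in I$, $t\in J$ and $\pi\in\Pi$;
- a column $(s',t',W)$ for each $s'\in I$, $t'\in J$ and $W\subseteq R$ with $|W|=b-2$.

Its entry is the slack (3) at $U=W\cup\{s',t'\}$. Define matrices $D$ and $D'$ by

$$D(\pi,W)=|S\setminus W|,\qquad D'(\pi,W)=|W\setminus(S\cup T)|.$$

By (3), the block of $F$ with given $s,t,s',t'$ is

$$0\ \text{ if } s\ne s',\ t\ne t';\qquad D\ \text{ if } s=s',\ t\ne t';\qquad D'\ \text{ if } s=s',\ t=t'. \tag{4}$$

The remaining blocks will not matter. In any matrix whose rows carry labels $(s,t)$ and whose columns carry labels $(s',t')$, we call an entry *upper* if $t<t'$. Labels may be repeated.

The next lemma adapts the standard construction of minimal rank completions of triangular patterns; see Woerdeman [20].

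**Lemma 2.** *Let $G$ be a real matrix, labelled in this way, whose upper entries with $s\ne s'$ are zero. Then there is a matrix $\widehat G$ that agrees with $G$ on all upper entries, vanishes on all entries with $s\ne s'$, and has rank at most that of $G$.*

*Proof.* Process the rows in nondecreasing order of $t$. For a row $\kappa$ with label $(s,t)$, let $C$ be the set of columns with $t'>t$. Call $\kappa$ a *pivot* if the restriction of $G_\kappa$ to $C$ is not in the span of the restrictions of the earlier rows. The pivot rows of $G$ are linearly independent, so there are at most $\operatorname{rank}G$ of them.

If $\kappa$ is a pivot, let $\widehat G_\kappa$ equal $G_\kappa$ on $C$ and zero elsewhere.

Otherwise, write $G_\kappa=\sum_\lambda c_\lambda G_\lambda$ on $C$, where $\lambda$ ranges over earlier rows. Every entry in this identity is upper. The identity remains true if we drop the rows $\lambda$ whose first label differs from $s$. Indeed, the dropped rows vanish on the columns of $C$ with $s'=s$, while $G_\kappa$ and the retained rows vanish on the other columns of $C$. Put $\widehat G_\kappa=\sum_\lambda c_\lambda\widehat G_\lambda$, summing over the retained rows.

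By induction, each row of $\widehat G$ has the required entries and lies in the span of the pivot rows of $\widehat G$. □

**Lemma 3.** *Let $\Phi$ be a real matrix, indexed like $F$, that agrees with $F$ on all upper entries and vanishes whenever $s\ne s'$. Let $\Phi_{st}$ denote its block with $s'=s$ and $t'=t$, and let $t^*=\max J$. Then*

$$\operatorname{rank}\Phi\ \ge\ \sum_{s\in I}\ \sum_{t\in J\setminus\{t^*\}}\operatorname{rank}(D-\Phi_{st}).$$

*Proof.* The matrix $\Phi$ is block diagonal with respect to $s$, so we may treat each $s$ separately. Delete the rows with $t=t^*$. By (4), the block column $t'=t^*$ now consists of copies of $D$. Subtract it from every other block column, and then delete it. All blocks with $t<t'$ become zero. The result is block triangular with diagonal blocks $\Phi_{st}-D$, so its rank is at least the sum of their ranks. □

*Proof of Theorem 2.* We may assume $\ell\le n-3$, since otherwise the bound is zero. Take $R=L$, and let $\Pi$ consist of all partitions $(S,T)$ of $L$ with $|S|=\sigma$. Split $N\setminus L$ into $I$ and $J$ with $|I|=\lfloor(n-\ell-1)/2\rfloor$. Then

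$$|I|(|J|-1)=\lfloor(n-\ell-1)^2/4\rfloor .$$

Since every $W$ lies in $L=S\cup T$, we have $D'=0$.

1. Apply Lemma 1, and write
$$A_j(\kappa)=\sum_{\mu=1}^{d_j}u_{j\kappa\mu}u_{j\kappa\mu}^{\top},\qquad B_j(U)=\sum_{\nu=1}^{d_j}v_{jU\nu}v_{jU\nu}^{\top},$$
with vectors in $\mathbb R^{d_j}$. Let $G_j$ have rows $(\kappa,\mu)$, columns $(U,\nu)$ and entries $u_{j\kappa\mu}^\top v_{jU\nu}$. Its rows and columns inherit their labels from $F$. Then $\operatorname{rank}G_j\le d_j$, and
$$F(\kappa,U)=\sum_j\sum_{\mu,\nu}G_j(\kappa\mu,U\nu)^2. \tag{5}$$

2. By (5), each $G_j$ vanishes wherever $F$ does. By (4), it therefore satisfies the hypothesis of Lemma 2. Define
$$\Phi(\kappa,U)=\sum_j\sum_{\mu,\nu}G_j(\kappa\mu,U\nu)\,\widehat G_j(\kappa\mu,U\nu).$$
The entrywise product of $G_j$ and $\widehat G_j$ has rank at most $d_j^2$. Summing groups of rows or columns does not increase rank. Hence $\operatorname{rank}\Phi\le\sum_jd_j^2$.

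3. The matrix $\Phi$ vanishes when $s\ne s'$, because every $\widehat G_j$ does. It agrees with $F$ on upper entries, by (5). Moreover $\Phi_{st}=0$, because $D'=0$ forces every $G_j$ to vanish on these blocks. Lemma 3 now gives
$$\sum_jd_j^2\ \ge\ |I|(|J|-1)\operatorname{rank}D.$$

4. We have $D=XY^\top$, where the rows of $X$ are the incidence vectors of the $\sigma$-subsets of $L$, and the rows of $Y$ are those of the sets $L\setminus W$. The latter are all the $(\ell-b+2)$-subsets of $L$. Both cardinalities lie between 1 and $\ell-1$, so $X$ and $Y$ have full column rank $\ell$. Hence $\operatorname{rank}D=\ell$, and the bound follows. □

For linear relaxations we can also arrange that $0\le\Phi\le F$. This allows a packing argument of the kind used for Gelfand widths [5].

*Proof of Theorem 3.* If $2b\le n<24b$, the claim follows from Theorem 2. Suppose that $n\ge24b$, and put $a=b-2$. Partition $N$ into $I,J,R$ with $|I|=|J|=\lfloor n/3\rfloor$. Let $\Pi$ consist of all pairs of disjoint $a$-subsets of $R$. These pairs satisfy (1), since $b\ge3$. Let $\rho$ be the size of the relaxation.

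1. By Lemma 1, $F=F_1+\dots+F_\rho$, where each $F_j$ is nonnegative and has rank at most one. By (4), every nonzero upper entry of $F_j$ has $s=s'$.

   All such entries of $F_j$ have the same $s$. To see this, suppose that two of them have labels $(s_1,t_1;s_1,t_1')$ and $(s_2,t_2;s_2,t_2')$, with $s_1\ne s_2$. As $F_j$ has rank one, the two entries obtained by exchanging their columns are nonzero too. By (4), this forces $t_1=t_2'$ and $t_2=t_1'$. Then $t_1<t_1'=t_2<t_2'=t_1$, a contradiction.

2. Let $s_j$ be this common value. Obtain $\Phi_j$ from $F_j$ by setting to zero all rows with $s\ne s_j$ and all columns with $s'\ne s_j$. If $F_j$ has no nonzero upper entry, put $\Phi_j=0$. Then $\Phi=\sum_j\Phi_j$ has rank at most $\rho$, satisfies the hypotheses of Lemma 3, and obeys $0\le\Phi\le F$ entrywise.

3. Fix $s$ and $t$, and put $\Gamma=D-\Phi_{st}$. From $0\le\Phi_{st}\le D'$ and $|S|=|W|=a$, we get
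$$|T\cap W|\ \le\ \Gamma((S,T),W)\ \le\ |S\setminus W|. \tag{6}$$
In particular, every entry of $\Gamma$ lies in $[0,a]$.

4. Let $\mathcal C$ be a maximal family of $a$-subsets of $R$, any two of which share at most $a/2$ nodes. A random $a$-subset shares more than $a/2$ nodes with a given one with probability at most $2^a(a/|R|)^{a/2}$. By maximality,
$$|\mathcal C|\ge\Big(\frac{|R|}{4a}\Big)^{a/2}\ge\Big(\frac n{12b}\Big)^{a/2}.$$

5. For distinct $W,W'\in\mathcal C$, take $S=W$, and let $T$ be an $a$-subset of $R\setminus W$ containing $W'\setminus W$. By (6), the row $(S,T)$ of $\Gamma$ has entry 0 in column $W$ and an entry of at least $a/2$ in column $W'$.

   Give the column space of $\Gamma$ the maximum norm. The open balls of radius $a/4$ around the columns indexed by $\mathcal C$ are disjoint, and they lie in the ball of radius $5a/4$ around the origin. Comparing volumes gives $|\mathcal C|\le5^{\operatorname{rank}\Gamma}$.

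6. Steps 4 and 5 apply to every pair $(s,t)$, so Lemma 3 yields
$$\rho\ \ge\ \lfloor n/3\rfloor\,(\lfloor n/3\rfloor-1)\,\frac{b-2}{2}\,\log_5\frac{n}{12b}.$$
Since $n/(12b)\ge(n/b)^{1/5}$ for $n\ge24b$, the theorem follows. □

## 4 Upper bound proofs for double stars

The first part of the next theorem is implicit in the derivation of the (s,t) inequalities in [3]. The third part uses two-level hashing in the manner of [6]. Hash functions were used to build small extended formulations in [10].

**Theorem 4.** *There are linear relaxations of the following sizes:*

1. *$4\binom n3+\binom n2$, implying all double star facets;*
2. *$(\ell+\frac12)(n-\ell)(n-\ell-1)$, implying all double star facets with a given leaf set $L=S\cup T$ of size $\ell$;*
3. *$O(n^2b^2\log^3b\,\log n)$, implying all double star facets.*

Part 2 shows that the first statement of Theorem 2 is tight within an absolute constant whenever $\ell\le n-3$. Parts 1 and 3 give the orders $\Theta(n^3)$ and $\Theta(n^2\log n)$ stated in the introduction.

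*Proof.* We apply the second part of Lemma 1. Write $\bar x_i=1-x_i$.

1. With $L=S\cup T$, the slack (3) equals
$$\sum_{i\in S}x_s\bar x_t\bar x_i+\sum_{i\in T}x_t\bar x_s\bar x_i+x_sx_t(|L\setminus U|-m).$$
Its last term can be written as
$$x_sx_t(b-|U|)+\sum_{i\notin L\cup\{s,t\}}x_sx_tx_i,$$
and so is nonnegative. Counting the functions in the first display for fixed $L$ proves part 2. Counting all functions $x_s\bar x_t\bar x_i$, $x_sx_tx_i$ and $x_sx_t(b-|U|)$ proves part 1.

2. Say that a collection $\mathcal B$ of subsets of $N$ *splits* a set $A$ if $N$ can be partitioned into members of $\mathcal B$, each containing at most one node of $A$. Suppose that $\mathcal B$ splits $A=L\cup\{s,t\}$, and let $B(i)$ be the part containing $i$. Put $e_B=1$ if $U\cap B=\emptyset$, and $e_B=0$ otherwise.

   We have $\bar x_i=e_{B(i)}+\bar x_i(1-e_{B(i)})$. Hence the slack (3) equals
$$\sum_{i\in S}x_s\big[\bar x_i(1-e_{B(i)})+\bar x_te_{B(i)}\big]+\sum_{i\in T}x_t\big[\bar x_i(1-e_{B(i)})+\bar x_se_{B(i)}\big]+x_sx_t\Big(\sum_{i\in L}e_{B(i)}-m\Big).$$
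When $s,t\in U$, the last bracket equals $b-\sum_{i\in A}(1-e_{B(i)})$. This is
$$(b-|U|)+\sum_{i\in A}\big(|U\cap B(i)|-1+e_{B(i)}\big)+\sum_{B}|U\cap B|,$$
where the final sum runs over the parts disjoint from $A$. Every summand is nonnegative.

   The slack is thus a sum of nonnegative functions of five types, each specified by two nodes and at most one member of $\mathcal B$. There are $O(n^2|\mathcal B|)$ such functions.

3. It remains to find a small collection that splits every set $A$ with $|A|\le2b-2$. Let $\lambda=\lceil\log_2(16b)\rceil$. Choose independent uniformly random maps
$$h:N\to\{1,\dots,2b\},\qquad h_1,\dots,h_\lambda:N\to\{1,\dots,\lambda^2\},$$
and consider the at most $2b\lambda^3$ sets $h^{-1}(u)\cap h_j^{-1}(v)$.

   Fix $A$. Some class of $h$ contains $\lambda$ or more nodes of $A$ with probability at most $2b/\lambda!\le1/4$. Suppose that this does not happen. Each $h_j$ is then injective on the nodes of $A$ in a given class with probability at least $1/2$. So the probability that some class has no such $h_j$ is at most $2b\,2^{-\lambda}\le1/8$. Our sets therefore split $A$ with probability at least $1/2$.

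   Take the union of $\lceil2b\log_2n\rceil$ independent such collections. It fails to split a given $A$ with probability at most $n^{-2b}$, and there are at most $n^{2b-2}$ nonempty sets $A$. Some outcome splits them all. It has $O(b^2\log^3b\log n)$ members, which proves part 3. □

## 5 Facet proof and lower bound for trees of diameter four

Let $k>r\ge1$ be integers with

$$b\ge2r+2,\qquad n\ge b+2(k-r)-1. \tag{7}$$

Choose a node $s$, a set $Z$ of $b-2r-2$ nodes, and $k$ pairs of nodes $(p_j,q_j)$, called *legs*, with all these nodes distinct. The *spider inequality* with parameters $(k,r)$ is

$$\sum_{j=1}^k\big(y_{sp_j}+y_{p_jq_j}-x_{p_j}\big)+\sum_{i\in Z}y_{is}\ \le\ (r+|Z|)\,x_s. \tag{8}$$

Its supporting graph is a tree of diameter four with $k+1$ internal nodes. For $k=r+1$ it is a tree inequality. Like (2), it allows the tree to have more than $b+1$ nodes. Inequalities of this form may be covered by the generalisations in [8, 11, 19], and we claim no priority for them. We include the facet proof for completeness.

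**Theorem 5.** *Under (7), with $k>r\ge1$, inequality (8) defines a facet of $\mathcal Q$.*

*Proof.* Call a leg *full* if both its nodes lie in $U$. The slack of (8) is

$$\sum_jx_{p_j}(1-x_{q_j})\ \text{ if } s\notin U,\qquad r+|Z\setminus U|-\#\{\text{full legs}\}\ \text{ if } s\in U. \tag{9}$$

If $s\in U$ and $\delta=|Z\setminus U|$, then $U$ contains at most $2r+1+\delta$ nodes of the legs. It therefore has at most $r+\delta$ full legs, so (8) is valid. The slack is positive at $U=\{s\}$.

Let $g$ be an affine function of $(x,y)$ that vanishes on all tight feasible sets. It suffices to show that $g$ is a multiple of the slack. Regard $g$ as a multilinear quadratic polynomial in $x$, and write

$$g=\sum_j\gamma_jx_{p_j}(1-x_{q_j})+g_0+x_s\Big(c_0+\sum_{i\ne s}c_ix_i\Big),$$

where $g_0$ involves neither $x_s$ nor any monomial $x_{p_j}x_{q_j}$. Call a node *ordinary* if it is not one of $s,p_1,\dots,p_k$. Note that $b\ge4$.

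1. All sets of at most two ordinary nodes are tight. Hence every monomial of $g_0$ involves some $x_{p_j}$.

2. The sets $\{p_j,q_j\}$, the sets $\{p_j,q_j,i\}$ with $i\ne q_j$ ordinary, and the sets $\{p_j,q_j,p_l,q_l\}$ are tight. Taken in this order, they show that the coefficients of $x_{p_j}$, $x_{p_j}x_i$ and $x_{p_j}x_{p_l}$ in $g_0$ vanish. Thus $g_0=0$.

3. For a set $Y$ of $r$ legs, let $U_Y$ consist of $s$, $Z$ and the nodes of these legs. This set is tight, has $b-1$ nodes, and remains tight when any one node is added. As $k>r$, every node outside $Z\cup\{s\}$ is missing from some $U_Y$. Hence $c_{p_j}=-\gamma_j$ for all $j$, and $c_i=0$ for every ordinary $i\notin Z$.

4. Comparing sets $Y$ that differ in one leg shows that all $\gamma_j$ have a common value $\gamma$.

5. For $i\in Z$, remove $i$ from $U_Y$ and add another leg. The result is tight and has $b$ nodes, so $c_i=-\gamma$. Finally, $g(U_Y)=0$ gives $c_0=\gamma(r+|Z|)$.

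Thus $g$ is $\gamma$ times the slack of (8). □

**Theorem 6.** *There are absolute constants $c>0$ and $r_0$ with the following property. If $r\ge r_0$, $k\ge3r$ and (7) holds, then every linear relaxation implying all spider inequalities with parameters $(k,r)$ has size at least $(k/r)^{cr}$.*

*Proof.* Let $\rho$ be the size, and put $h=k-r\ge2r$. Fix $s$, $Z$, a set $H$ of $h$ nodes, a copy $H'=\{i':i\in H\}$, and $r$ further *padding pairs*, all disjoint. This is possible by (7).

1. Every matching $M$ on $H$ gives a spider inequality. Its legs are the edges of $M$, their copies in $H'$, the pairs $\{i,i'\}$ for the nodes $i$ not covered by $M$, and the padding pairs. Each leg is oriented arbitrarily. There are $h+r=k$ legs.

2. For an odd set $X\subseteq H$ with $|X|\le2r+1$, let $U_X$ consist of $s$, $Z$, $X$ and the first $r-(|X|-1)/2$ padding pairs. Then $|U_X|=b$. Let $E(X)$ denote the set of edges inside $X$. By (9), the slack at $U_X$ of the inequality given by $M$ is
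$$\frac{|X|-1}{2}-|M\cap E(X)|. \tag{10}$$

3. By Lemma 1, (10) equals $\sum_ja_j(M)\beta_j(X)$, a sum of at most $\rho$ terms with nonnegative factors. Discard the terms in which $\beta_j$ is identically zero. Consider the following system in variables $z_j$ and $\xi_e$, $e\in E(H)$:
$$\xi\ge0,\qquad z\ge0,\qquad \sum_{e\ni i}\xi_e\le1\quad(i\in H),$$
$$\frac{|X|-1}2-\xi(E(X))=\sum_j\beta_j(X)z_j\qquad(|X|\text{ odd},\ |X|\le2r+1).$$
It is bounded and has at most $\rho+h^2$ inequalities. Its projection $P$ onto $\xi$ contains every matching, so $P_h\subseteq P$.

4. Every $\xi\in P$ satisfies the odd set inequalities for $|X|\le2r+1$. For larger odd sets, the degree constraints give
$$\xi(E(X))\le\frac{|X|}2\le\Big(1+\frac1r\Big)\frac{|X|-1}2.$$
By Edmonds' theorem [22], the nonnegativity, degree and odd set inequalities describe $P_h$. Hence $P\subseteq(1+1/r)P_h$.

5. Since $h\ge2r$, Theorem 1 applies with $\varepsilon=1/r$. It gives
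$$\rho+h^2\ge\binom h{\lfloor\alpha r\rfloor}\ge(h/r)^{\lfloor\alpha r\rfloor}.$$
As $h/r\ge2$, we have $h^2\le(h/r)^{2+2\log_2r}$. Hence $\rho\ge(h/r)^{\alpha r/2}$ once $r$ exceeds an absolute constant. Finally, $k/r=h/r+1\le(h/r)^2$, so we may take $c=\alpha/4$. □

**Corollary 1.** *There are absolute constants $c>0$, $b_0$ and $k_0$ such that the following statements hold.*

1. *If $b_0\le b\le n/2$, every linear relaxation implying all spider facets has size at least $\binom nb^{c}$.*
2. *If $k_0\le k\le\frac12\min\{b,n-b\}$, every linear relaxation implying all spider facets with $k$ legs has size at least $2^{ck}$.*

*Proof.* For the first part, take $r=\lfloor b/4\rfloor$ and $k=r+\lfloor(n-b+1)/2\rfloor$. Then (7) holds, and $k-r\ge n/4\ge2r$. In particular $k/r\ge n/b$. Apply Theorem 6, and use $\binom nb\le(en/b)^b\le(n/b)^{3b}$. For the second part, apply Theorem 6 with $r=\lfloor k/3\rfloor$. □

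For $b\le n/2$, one multiplier per vertex describes $\mathcal Q$ with at most $\binom nb^2$ inequalities. The first part is thus tight up to the value of $c$. For $b=\lfloor n/2\rfloor$, the required size of a linear relaxation rises from $\Theta(n^3)$ for double star facets to $2^{\Theta(n)}$ for spider facets. By the second part, it is superpolynomial already for trees with $\omega(\log n)$ internal nodes.

*Remark.* The preprint [12] states that, for fixed $0<\theta<1$, the matrix $|M\cap\delta(X)|-1+\theta$ has positive semidefinite rank $2^{\Omega(r)}$. Here $M$ ranges over the perfect matchings on $2r$ nodes, $X$ ranges over the odd sets, and $\delta(X)$ is the cut of $X$. On the perfect matchings of $2r$ fixed nodes of $H$, (10) equals $(|M\cap\delta(X)|-1)/2$. Adding a positive constant raises the positive semidefinite rank by at most one. Granting that result, Lemma 1 shows that semidefinite relaxations also need size $2^{\Omega(r)}$ under the hypotheses of Theorem 6. Nothing else in this paper depends on [12].
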